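# The weakest stagewise constraint qualifications in multistage convex programming

Claude

*Autonomous unpublished manuscript*

Rockafellar's duality theorem for finite-dimensional convex problems over finitely many time periods needs a relative interior condition at every stage of the primal problem, or at every stage of the dual. Among the extensions of this hypothesis that examine one stage at a time, without regard to the dynamics, the weakest are determined. This is done for equality of the optimal values when both problems are feasible, for equality when one is feasible, and for equality with attainment. In particular, the values agree if there are feasible primal and dual controls for which each stage meets *either* the primal *or* the dual relative interior condition. The minimaximum principle then holds within every positive tolerance. The weakest stagewise condition at an optimal control for its exact form is also found.

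**Keywords:** discrete-time optimal control, multistage convex programming, duality gap, constraint qualification, minimaximum principle.

## 1. Problem Models and Stagewise Qualifications

Duality is useful in multistage optimization because it breaks a long problem into small ones, one for each time period. Rockafellar [1] obtained such a decomposition, the "minimaximum principle", for convex costs and linear dynamics. It rests on a duality theorem whose hypothesis must be met on the same side, primal or dual, at all times. A model with tight constraints in one period and a noncoercive cost in another may meet it on neither side.

Our aim is to find how far the hypothesis can be weakened, with the dual problem unchanged, while it remains *stagewise*. This means that each stage function is tested separately, at the points visited by given feasible controls, and the test does not involve the dynamics. Theorem 3.1 gives such conditions, and Theorem 3.4 shows that no weaker ones will do. They are not asserted to be necessary for an individual problem.

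Several improvements on relative interior conditions are known. Polyhedral terms can be exempted [2, Thm. 20.1]. In monotropic programming, where each term depends on one variable, feasibility alone excludes a gap [3]. Bertsekas [4] admits finite and polyhedral terms as well under primal feasibility, and a conjugate list under dual feasibility. Tseng [5] admits separable convex constraints. Auslender [6] replaces boundedness by asymptotic conditions, and Ernst and Volle [7] combine a condition on the constraints with a qualification on the objective. Of a different kind are the conditions of Borwein, Burachik and Yao [8], which involve all the terms jointly, and facial reduction [9], which alters the dual problem.

To our knowledge, the exact limit of termwise conditions has not been identified before, nor has the relative interior condition been allowed to change sides from term to term. The closest antecedent of our method is Klee's work on convex sets with closed projections [10]; see also [11]. The stability of that class under products is known, and Theorem 2.2(c) is a version of it for functions. The new ingredient is a weaker property, which tolerates nonclosed images and is still stable.

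We use the model of [1]. The stages are $\tau=1,\dots,N$ and an endpoint stage $\tau=e$. Each has a primal control $u_\tau\in R^{k_\tau}$, a dual control $v_\tau\in R^{l_\tau}$, and a proper, lower semicontinuous, convex function $f_\tau$ on $R^{l_\tau}\times R^{k_\tau}$. We write $u$ and $v$ for the full lists of controls, including $u_e$ and $v_e$. The states are given by

$$x_0=B_eu_e+b_e,\qquad x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau,$$

$$y_{N+1}=C_e^*v_e+c_e,\qquad y_\tau=A_\tau^*y_{\tau+1}+C_\tau^*v_\tau+c_\tau,$$

for $\tau=1,\dots,N$. An asterisk denotes a transpose or a convex conjugate. The points visited by the controls are

$$p_\tau=(C_\tau x_{\tau-1},u_\tau),\quad p_e=(C_ex_N,u_e),\qquad q_\tau=(-v_\tau,B_\tau^*y_{\tau+1}),\quad q_e=(-v_e,B_e^*y_1).$$

Put

$$c(u)=\sum_{\tau=1}^Nc_\tau\cdot x_{\tau-1}+c_e\cdot x_N,\qquad b(v)=\sum_{\tau=1}^Nb_\tau\cdot y_{\tau+1}+b_e\cdot y_1 .$$

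With $\sum_\tau$ running over all stages, including $e$, the two problems are

$$(\mathscr P)\qquad\text{minimize }\ \mathscr F(u)=\sum\nolimits_\tau f_\tau(p_\tau)-c(u),$$

$$(\mathscr D)\qquad\text{maximize }\ \mathscr G(v)=-\sum\nolimits_\tau f_\tau^*(q_\tau)-b(v).$$

This is the dual in [1], where $g_\tau(r,v)=-f_\tau^*(-v,r)$. A control is *feasible* if its objective value is finite. We write "min" or "max" to indicate that an extremum is attained if it is finite.

Theorem 3.2 of [1] has two halves. If some $u$ has $p_\tau\in\operatorname{ri}\operatorname{dom}f_\tau$ for all $\tau$, then $\inf(\mathscr P)=\max(\mathscr D)$. If some $v$ has $q_\tau\in\operatorname{ri}\operatorname{dom}f^*_\tau$ for all $\tau$, then $\min(\mathscr P)=\sup(\mathscr D)$.

**EXAMPLE 1.1.** In the ordinary convex programming model of [1], each stage function has the form

$$f(s,u)=h_0(u)+\delta_U(u)+\sum_{i=1}^l\delta_{\operatorname{epi}h_i}(u,s_i).\tag{1.1}$$

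Here $\delta$ denotes an indicator function, the $h_i$ are finite and convex, and $U$ is nonempty, closed and convex. Example 3.7 of [1] obtains duality if the inequalities $h_i(u)\le s_i$ can all be met strictly, or if all the sets $U$ are bounded. We shall see that there is no gap if some feasible control has strict inequalities and $u\in\operatorname{ri}U$ just at the stages where $U$ is unbounded.

The dynamics will enter only through the following fact.

**PROPOSITION 1.2.** *Let $f(p)=\sum_\tau f_\tau(p_\tau)$. Fix any controls $\hat u,\hat v$, with points $\hat p,\hat q$, and let $\kappa=c(\hat u)$. There is a subspace $L$ such that $p$ ranges over $\hat p+L$ and $q$ ranges over $\hat q+L^\perp$. Moreover,*

$$\mathscr F(u)+\kappa=f(p)-\hat q\cdot(p-\hat p),\qquad \mathscr G(v)+\kappa=\hat p\cdot q-f^*(q),\tag{1.2}$$

$$\mathscr F(u)-\mathscr G(v)=\sum\nolimits_\tau\,[f_\tau(p_\tau)+f_\tau^*(q_\tau)-p_\tau\cdot q_\tau]\ \ge 0.\tag{1.3}$$

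Proof. Summation by parts [1, Prop. 2.6] gives $p\cdot q=c(u)-b(v)$ for all $u,v$. This yields (1.2), (1.3) and $(p-\hat p)\cdot(q-\hat q)=0$. The affine maps $u\mapsto p$ and $v\mapsto q$ are injective, so their ranges have the complementary dimensions $\sum k_\tau$ and $\sum l_\tau$. ∎

By (1.2), exchanging $(f,\hat p,L)$ with $(f^*,\hat q,L^\perp)$ replaces the pair $(\mathscr F,\mathscr G)$ by $(-\mathscr G,-\mathscr F)$, up to a common constant.

## 2. Accessibility and Direct Sums

In this section all the given functions are proper, lower semicontinuous and convex on Euclidean spaces. Take such an $f$ on $E$, a point $p\in\operatorname{dom}f$, a number $\mu>f(p)$, a vector $q\in E$, and a linear map $M$ from $E$ to a Euclidean space $Y$. Define

$$S=\{(M(z-p),\ \alpha-\mu-q\cdot(z-p))\mid (z,\alpha)\in\operatorname{epi}f\}.\tag{2.1}$$

Thus $S$ is the image of $\operatorname{epi}f-(p,\mu)$ under $\Lambda(z,\alpha)=(Mz,\alpha-q\cdot z)$. It is convex and contains $\{0\}\times[0,\infty)$. If $q\in\operatorname{dom}f^*$, its last coordinate is bounded below. We call $\{0\}\times R$ the *vertical line*.

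We say that $S$ has the *segment property* if

$$t\operatorname{cl}S\subset S\quad\text{for all }t\in(0,1).$$

In words, whatever can be reached in the limit can be reached exactly after an arbitrarily small retreat toward $(p,\mu)$. A closed convex set containing the origin has this property.

**DEFINITION 2.1.**

(a) $f$ is *accessible at the pair* $(p,q)\in\operatorname{dom}f\times\operatorname{dom}f^*$ if $S$ has the segment property for all $M$ and $\mu$.

(b) $f$ is *accessible at the point* $p\in\operatorname{dom}f$ if, for all $M$, $\mu$ and $q\in E$, the set $S$ has the segment property or contains the vertical line.

(c) $f$ is *projection-closed at* $q\in\operatorname{dom}f^*$ if $S$ is closed for all $M$. (Changing $p$ or $\mu$ only translates $S$.)

Condition (b) at $p$ implies (a) at $(p,q)$ for every $q\in\operatorname{dom}f^*$. Condition (c) at $q$ implies (a) at $(p,q)$ for every $p\in\operatorname{dom}f$.

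**THEOREM 2.2.** *Let $f(z_1,\dots,z_m)=f_1(z_1)+\dots+f_m(z_m)$, $p=(p_1,\dots,p_m)$ and $q=(q_1,\dots,q_m)$.*

(a) *If each $f_i$ is accessible at $(p_i,q_i)$, then $f$ is accessible at $(p,q)$.*

(b) *If each $f_i$ is accessible at $p_i$, then $f$ is accessible at $p$.*

(c) *If each $f_i$ is projection-closed at $q_i$, then $f$ is projection-closed at $q$.*

Proof. It suffices to take $m=2$. Write $Mz=M_1z_1+M_2z_2$ and $\mu=\mu_1+\mu_2$ with $\mu_i>f_i(p_i)$. Then $S=S_1+S_2$, where $S_i$ is the set (2.1) for $f_i$. Let $T=(0,1)$ in cases (a) and (b), and $T=\{1\}$ in case (c).

We show by induction on $\dim Y$ that if $S$ does not contain the vertical line, then $t\operatorname{cl}S\subset S$ for all $t\in T$. In case (b) the induction is carried out for all $q$ at once. In cases (a) and (c) the proviso about the vertical line holds automatically.

Since $0\in S_1\cap S_2$, both sets lie in $S$, so neither contains the vertical line. The hypothesis therefore gives

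$$t\operatorname{cl}S_i\subset S_i\qquad(t\in T,\ i=1,2).\tag{2.2}$$

Let $w=\lim_j(w_1^j+w_2^j)$ with $w_i^j\in S_i$. If $(w_1^j)$ has a bounded subsequence, then $w\in\operatorname{cl}S_1+\operatorname{cl}S_2$, and $tw\in S$ by (2.2).

Otherwise we may assume that $|w_1^j|\to\infty$ and that $w_1^j/|w_1^j|$ tends to a unit vector $(d,\beta)$. Then $w_2^j/|w_1^j|\to-(d,\beta)$. By [2, Thm. 8.2], $(d,\beta)$ is a recession direction of $\operatorname{cl}S_1$ and $-(d,\beta)$ is one of $\operatorname{cl}S_2$.

If $d=0$, one of the sets $\operatorname{cl}S_i$ contains the vertical line, and by (2.2) so does $S_i$. This has been excluded. Hence $d\ne0$, which also settles the case $\dim Y=0$. In cases (a) and (c) we have $\beta=0$, because the last coordinate is bounded below on both sets.

Let $P$ be the orthogonal projection of $Y$ onto $d^\perp$, and put

$$\pi(y,\alpha)=(Py,\ \alpha-\beta\,d\cdot y/|d|^2).$$

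This map fixes the vertical line, and its kernel is spanned by $(d,\beta)$. A positive multiple of $(d,\beta)$ can be absorbed by $\operatorname{cl}S_1$, and a negative multiple by $\operatorname{cl}S_2$. Thus $S+\ker\pi\subset\operatorname{cl}S_1+\operatorname{cl}S_2$, and (2.2) yields

$$s\,(S+\ker\pi)\subset S\qquad(s\in T).\tag{2.3}$$

In particular, $\pi(S)$ does not contain the vertical line.

Now $\pi(S)$ is the set (2.1) formed with the map $PM$ into $d^\perp$ and the vector $q+\beta M^*d/|d|^2$. In cases (a) and (c) this vector is still $q$. The induction hypothesis therefore applies. Given $t\in T$, let $s=\sqrt t\in T$. Since $\pi(w)\in\operatorname{cl}\pi(S)$, we get $s\pi(w)\in\pi(S)$, that is, $sw\in S+\ker\pi$. Then $tw=s^2w\in S$ by (2.3). ∎

We turn to ways of verifying the conditions. A normal vector to a convex set is *nontrivial* if the corresponding linear function is not constant on the set. A point of the set has no nontrivial normal exactly when it lies in the relative interior [2, Thm. 11.6].

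**PROPOSITION 2.3.**

(a) *If $p\in\operatorname{ri}\operatorname{dom}f$, then $f$ is accessible at $p$.*

(b) *If $q\in\operatorname{ri}\operatorname{dom}f^*$, or if $f$ is polyhedral and $q\in\operatorname{dom}f^*$, then $f$ is projection-closed at $q$.*

(c) *Let $p\in\operatorname{dom}f$ and $q\in\operatorname{dom}f^*$. Suppose that no nontrivial normal to $\operatorname{dom}f$ at $p$ is orthogonal to a nontrivial normal to $\operatorname{dom}f^*$ at $q$. Then $f$ is accessible at $(p,q)$.*

(d) *The following are accessible at every point of their domains: finite functions, co-finite functions (those with finite conjugate), polyhedral functions, functions of one real variable, and indicators of closed convex subsets of $R^2$.*

Proof. (a) The point $(p,\mu)$ lies in $\operatorname{ri}\operatorname{epi}f$. Hence $0\in\operatorname{ri}S$, and the segment property follows [2, Lemma 7.3, Thms. 6.6, 6.1].

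(b) If $f$ is polyhedral, so is $S$. In general, by [2, Thm. 9.1], $S$ is closed unless $\ker\Lambda$ contains a recession direction of $\operatorname{epi}f$ whose opposite is not one. The elements of $\ker\Lambda$ are the vectors $(d,q\cdot d)$ with $Md=0$. For $q\in\operatorname{dom}f^*$, such a vector is a recession direction exactly when $d$ is normal to $\operatorname{dom}f^*$ at $q$ [2, Thm. 13.3]. So $S$ is closed unless $\ker M$ contains a nontrivial normal to $\operatorname{dom}f^*$ at $q$.

(c) By the last sentence, we may assume that $Md=0$ for such a normal $d$. Then $f(p+\lambda d)\le f(p)+\lambda q\cdot d$ for $\lambda\ge0$. Suppose $n$ is a nontrivial normal to $\operatorname{dom}f$ at $p+d$. Since $p$ and $p+2d$ belong to $\operatorname{dom}f$, we have $n\cdot d=0$, and $n$ is also normal at $p$. This contradicts the hypothesis.

Therefore $p+d\in\operatorname{ri}\operatorname{dom}f$, and $(p+d,\mu+q\cdot d)\in\operatorname{ri}\operatorname{epi}f$. In (2.1) this point is sent to the origin, so $0\in\operatorname{ri}S$ as in (a).

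(d) Finite functions are covered by (a). For co-finite and polyhedral functions every $S$ is closed, by the proof of (b).

For any $f$, the set $S$ is closed if $M$ is injective, and it is an interval containing $0$ if $M=0$. Such an interval has the segment property. This disposes of functions of one variable.

There remains $f=\delta_C$ with $C\subset R^2$ and $\ker M=Rd$, $d\neq0$, where we may take $q\cdot d\ge0$. If $q\cdot d=0$, then $S$ is an injective linear image of $M(C-p)\times[-\mu,\infty)$. This is a product of intervals containing $0$, so it has the segment property. If $q\cdot d>0$ and $d$ is a recession direction of $C$, then $S$ contains the vertical line. If $q\cdot d>0$ and $d$ is not one, then neither of $\pm(d,q\cdot d)$ is a recession direction of $C\times[0,\infty)$, and $S$ is closed. ∎

**PROPOSITION 2.4.**

(a) *Let $f(z)=\sum_{j=1}^m h_j(K_jz+a_j)$ with $K_j$ linear, and put $p_j=K_jp+a_j$. If each $h_j$ is accessible at $p_j$, then $f$ is accessible at $p$. If each $h_j$ is accessible at $(p_j,q_j)$, then $f$ is accessible at $(p,\sum_jK_j^*q_j)$.*

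(b) *Let $f(z)=\min_\omega h(z,\omega)$, with attainment wherever $f$ is finite. If $f(p)=h(p,\omega)$ and $h$ is accessible at the point $(p,\omega)$, then $f$ is accessible at $p$.*

Proof. (a) Apply Theorem 2.2 to the direct sum of the $h_j(z_j)$ and the zero function of $z$, at the point $(p_1,\dots,p_m,p)$. Use the linear map

$$(z_1,\dots,z_m,z)\mapsto(z_1-K_1z,\dots,z_m-K_mz,\ Mz).$$

As the vector in (2.1) take $(0,\dots,0,q)$ for the first assertion and $(q_1,\dots,q_m,0)$ for the second. The set $S$ for $f$ is the section of the resulting set on which the first $m$ components vanish. Such a section inherits the segment property, and it also inherits the vertical line.

(b) The epigraph of $f$ is a projection of that of $h$, so every set (2.1) for $f$ is such a set for $h$. ∎

**EXAMPLE 2.5.** Consider (1.1). If $U$ is bounded, $\operatorname{epi}f$ is the sum of a compact set and a polyhedral cone. All its linear images are closed, so $f$ is accessible at every point of its domain.

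For general $U$, the function $f$ is accessible at $(s,u)\in\operatorname{dom}f$ provided that

- $u\in\operatorname{ri}U$ or $U$ is polyhedral, and
- each constraint active at $(s,u)$ has the form $h_i(u)=\sum_j\theta_j(a_j\cdot u)$, with the $\theta_j$ finite and convex.

Indeed, such a constraint is the projection of the system $\theta_j(a_j\cdot u)\le\omega_j$, $\sum_j\omega_j\le s_i$, so Propositions 2.3 and 2.4 apply. This covers convex quadratic constraints and finite separable ones as in [5]. Together with Theorem 3.1(b) below, it proves the claim in Example 1.1.

**EXAMPLE 2.6.** Let $f$ be the indicator of the positive semidefinite cone, and let $X,Z$ be positive semidefinite. Then $f$ is accessible at $(X,-Z)$ if and only if there are no orthogonal unit vectors $\xi\in\ker X$ and $\eta\in\ker Z$.

Up to sign, the nontrivial normals in Proposition 2.3(c) are the nonzero positive semidefinite matrices with range in $\ker X$, respectively $\ker Z$. Two of these are orthogonal only if their ranges are. This proves sufficiency.

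If $\xi,\eta$ exist, take $MW=(\xi\cdot W\xi,\ \xi\cdot W\eta)$ and $W_j=(\xi/j+j\eta)(\xi/j+j\eta)^*$. Then $M(W_j-X)\to(0,1)$ and $\operatorname{tr}(ZW_j)\to0$, so $\operatorname{cl}S$ has a point above $(0,1)$. But $S$ has no point above $(0,t)$ for $t>0$, because $\xi\cdot W\xi=0$ forces $W\xi=0$ when $W$ is positive semidefinite.

## 3. Duality Relations and Their Sharpness

**THEOREM 3.1.** *Let $\hat u$ and $\hat v$ denote feasible controls for $(\mathscr P)$ and $(\mathscr D)$, with points $\hat p_\tau$ and $\hat q_\tau$. Each assertion assumes the existence only of the controls that it mentions.*

(a) *If every $f_\tau$ is accessible at $(\hat p_\tau,\hat q_\tau)$, then $\inf(\mathscr P)=\sup(\mathscr D)$, and this value is finite.*

(b) *If every $f_\tau$ is accessible at $\hat p_\tau$, then $\inf(\mathscr P)=\sup(\mathscr D)$. The same holds if every $f_\tau^*$ is accessible at $\hat q_\tau$.*

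(c) *If every $f_\tau$ is projection-closed at $\hat q_\tau$, then $\min(\mathscr P)=\sup(\mathscr D)$. If every $f_\tau^*$ is projection-closed at $\hat p_\tau$, then $\inf(\mathscr P)=\max(\mathscr D)$.*

Proof. By the symmetry noted after Proposition 1.2, only the assertions about the $f_\tau$ need proof. If one of $\hat u,\hat v$ is not supplied, choose it arbitrarily. By Theorem 2.2, the direct sum $f$ has the property assumed of its terms.

Let $M$ be the orthogonal projection onto $Y=L^\perp$, and define on $Y$ the convex function

$$\varphi(a)=\inf\{f(z)-\hat q\cdot(z-\hat p)\mid M(z-\hat p)=a\}.\tag{3.1}$$

Its conjugate is $\varphi^*(\eta)=f^*(\hat q+\eta)-\hat p\cdot(\hat q+\eta)$. Hence (1.2) gives

$$\varphi(0)=\inf(\mathscr P)+\kappa,\qquad \varphi^{**}(0)=\sup(\mathscr D)+\kappa .$$

Let $\psi$ be the lower semicontinuous hull of $\varphi$. We claim that $\psi(0)=\varphi^{**}(0)$. If $(\mathscr D)$ is feasible, $\varphi$ has an affine minorant, and $\psi=\varphi^{**}$. If $(\mathscr P)$ is feasible, then $\psi(0)<\infty$. In that case either both values are $-\infty$, or $\psi$ is proper [2, Cor. 7.2.1] and again $\psi=\varphi^{**}$.

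The epigraph of $\psi$ is the closure of

$$W=\{(M(z-\hat p),\ \alpha-\hat q\cdot(z-\hat p))\mid(z,\alpha)\in\operatorname{epi}f\}.$$

So $(0,\beta)\in\operatorname{cl}W$ for every real $\beta\ge\varphi^{**}(0)$.

In (a) and (b), fix $\mu>f(\hat p)$. Then $S=W-(0,\mu)$ is the set (2.1). If it contains the vertical line, both optimal values are $-\infty$. Otherwise $t(0,\beta-\mu)\in S$ for $0<t<1$, so $\varphi(0)\le\mu+t(\beta-\mu)$. Letting $t\uparrow1$ and $\beta\downarrow\varphi^{**}(0)$, we obtain $\varphi(0)\le\varphi^{**}(0)$. The opposite inequality always holds.

In (c), $W$ is a translate of a set (2.1) and is therefore closed. If $\varphi^{**}(0)=\infty$, both values are $\infty$. Otherwise $(0,\varphi^{**}(0))\in W$, and this provides a control with $\mathscr F(u)\le\sup(\mathscr D)$. ∎

Part (c) contains both halves of [1, Thm. 3.2], by Proposition 2.3(b) applied to $f_\tau$ and to $f_\tau^*$. The other parts have the following explicit consequences.

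**COROLLARY 3.2.** *One has $\inf(\mathscr P)=\sup(\mathscr D)$ in each of the following cases.*

(a) *There are feasible controls for both problems such that, for each $\tau$,*

$$\hat p_\tau\in\operatorname{ri}\operatorname{dom}f_\tau\quad\textit{or}\quad\hat q_\tau\in\operatorname{ri}\operatorname{dom}f_\tau^*.$$

*The alternative that holds may depend on $\tau$. Stages of the kind described in* (b) *may be exempted.*

(b) *$(\mathscr P)$ is feasible, and each $f_\tau$ is a finite sum of functions from the list in Proposition* 2.3(d), *each composed with an affine map.*

Proof. Combine Theorem 3.1(a),(b) with Propositions 2.3 and 2.4 and the implications noted after Definition 2.1. ∎

Case (b) includes monotropic stage costs. It also lets finite terms, co-finite terms and planar constraints occur in the same problem.

**EXAMPLE 3.3.** Neither extremum need be attained in Corollary 3.2. Take $N=1$, $x_0=u_e=(\xi,\eta)$, $C_1x_0=\xi$, $x_1=\eta$ and $C_e=1$, with all $b_\tau$ and $c_\tau$ zero. Let

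$$f_1(s,u_1)=\sqrt{(1+s)^2+u_1^2}-u_1-s,$$

and let $f_e$ be the indicator of $\{(w,\xi,\eta)\mid w=0,\ \xi^2\le\eta\le1\}$. The first function is finite and the second is co-finite, so there is no gap.

Feasibility forces $\xi=\eta=0$. Thus the common value is $0$, and it is not attained in $(\mathscr P)$. Now take $(\xi,\eta)=(\sqrt\varepsilon,\varepsilon)$ with $0<\varepsilon\le1$. Since $p\cdot q=0$, Fenchel's inequality gives $\mathscr G(v)\le f_1(\sqrt\varepsilon,u_1)-\varepsilon v_e$. As $u_1\to\infty$ this becomes $\mathscr G(v)\le-\sqrt\varepsilon-\varepsilon v_e$, which is negative for small $\varepsilon$.

So the value is not attained in $(\mathscr D)$ either. No criterion that implies attainment on one side applies here, and in particular neither qualification of [1] does.

We now show that the conditions in Theorem 3.1 cannot be relaxed for any function, at any point.

**THEOREM 3.4.** *Let $f$ be proper, lower semicontinuous and convex on $R^l\times R^k$. In each case below there is a problem with $N=1$, $f_1=f$ and $f_e$ polyhedral that has the stated properties.*

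(a) *Suppose $f$ is not accessible at $(p,q)\in\operatorname{dom}f\times\operatorname{dom}f^*$. Then there are feasible controls with $\hat p_1=p$, $\hat q_1=q$, $\hat p_e\in\operatorname{ri}\operatorname{dom}f_e$ and $\hat q_e\in\operatorname{ri}\operatorname{dom}f_e^*$, but $\inf(\mathscr P)>\sup(\mathscr D)$.*

(b) *Suppose $f$ is not accessible at $p\in\operatorname{dom}f$. Then there is a feasible control with $\hat p_1=p$ and $\hat p_e\in\operatorname{ri}\operatorname{dom}f_e$, but $\inf(\mathscr P)>\sup(\mathscr D)$.*

(c) *Suppose $f$ is not projection-closed at $q\in\operatorname{dom}f^*$. Then there is a feasible dual control with $\hat q_1=q$ and $\hat q_e\in\operatorname{ri}\operatorname{dom}f_e^*$, and $\sup(\mathscr D)$ is finite, but $\mathscr F(u)>\sup(\mathscr D)$ for every $u$.*

Proof. Choose a set $S$ in (2.1), with data $M,p,q,\mu$, that violates the condition. Let $a\in Y$, and let $h$ be a polyhedral convex function on $R$ with $h(1)=0$. Both will be specified later. Consider the problem

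$$\text{minimize }\ f(z)-q\cdot(z-p)+h(t)\quad\text{subject to }\ M(z-p)=ta.\tag{3.2}$$

It has the form $(\mathscr P)$, with $z=(s,u_1)$ and

$$x_0=u_e=(s,t),\qquad C_1x_0=s,\qquad c_1=0,\qquad x_1=(M(z-p)-ta,\ q\cdot(z-p)),$$

$$C_e(w,\omega)=w,\qquad c_e=(0,1),\qquad f_e(w,s,t)=\delta_{\{0\}}(w)+h(t).$$

Write $q+M^*v_e=(\sigma,\rho)$. The dual dynamics give

$$q_1=(-v_1,\rho),\qquad q_e=(-v_e,\ \sigma+v_1,\ -a\cdot v_e).$$

Since $\operatorname{dom}f_e^*=Y\times\{0\}\times\operatorname{dom}h^*$, dual feasibility requires $v_1=-\sigma$. Then

$$q_1=q+M^*v_e,\qquad \mathscr G(v)=-\varphi^*(v_e)-h^*(-a\cdot v_e),\tag{3.3}$$

where $\varphi$ is defined by (3.1) with the present $M,p,q$. Let $\psi$ again be its lower semicontinuous hull. From $h(1)=0$ we have $-h^*(-a\cdot v_e)\le a\cdot v_e$. Therefore

$$\sup(\mathscr D)\le\psi(a),\qquad \inf(\mathscr P)=\inf_t\{\varphi(ta)+h(t)\}.\tag{3.4}$$

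Note that $S+(0,\mu)$ lies between the strict epigraph and the epigraph of $\varphi$.

For (a) and (b), take $h(t)=\lambda|t-1|$ with $\lambda>0$. The required primal control is $z=p$, $t=0$. In (a), the required dual control is $v_e=0$, $v_1=-\sigma$. Since $S$ does not contain the vertical line, $\varphi(0)$ is finite. If $\psi(0)<\varphi(0)$, the choice $a=0$ in (3.4) gives a gap.

Otherwise $\psi(0)$ is finite, and $\varphi$ has an affine minorant. Choose $(a,\alpha)\in\operatorname{cl}S$ and $t_0\in(0,1)$ with $t_0(a,\alpha)\notin S$. Then $\psi(a)\le\mu+\alpha$. The convex function $\chi(t)=\varphi(ta)-\mu-t\alpha$ satisfies $\chi(0)<0\le\chi(t_0)$, so

$$\chi(t)\ge(t/t_0-1)\,|\chi(0)|\qquad\text{for }t\ge t_0 .$$

Hence there is $\gamma>0$ such that $\varphi(ta)\ge\mu+\alpha+\gamma$ whenever $|t-1|\le\gamma$. Because of the affine minorant, a large enough $\lambda$ gives $\varphi(ta)+\lambda|t-1|\ge\mu+\alpha+\gamma$ for all other $t$ too. By (3.4) there is a gap.

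For (c), choose $(a,\alpha)\in(\operatorname{cl}S)\setminus S$ and $h=\delta_{\{1\}}$. The dual control $v_e=0$, $v_1=-\sigma$ is again as required, and $\sup(\mathscr D)\le\mu+\alpha$. A control with $\mathscr F(u)\le\mu+\alpha$ would place $(a,\alpha)$ in $S$. ∎

**REMARK 3.5.** After reversal of time and a change of sign, $(\mathscr D)$ is a problem of the form $(\mathscr P)$, with stage functions $(r,v)\mapsto f_\tau^*(-v,r)$. Its dual is $(\mathscr P)$, up to signs. Theorem 3.4 therefore also establishes the sharpness of the conditions on $f_\tau^*$ in Theorem 3.1.

Consequently, suppose a stagewise test guarantees one of the conclusions of Theorem 3.1 for all dynamics and linear cost terms, under the same feasibility assumptions. Suppose also that it accepts polyhedral functions at relative interior points. Then every stage it accepts satisfies the corresponding condition in Theorem 3.1.

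## 4. Saddle Point Conditions at Each Stage

Following [1], let $J_\tau(u_\tau,v_\tau)=\inf_s\{f_\tau(s,u_\tau)+s\cdot v_\tau\}$. Given controls $\bar u,\bar v$ with trajectories $\bar x,\bar y$, put

$$\bar J_\tau(u_\tau,v_\tau)=J_\tau(u_\tau,v_\tau)-u_\tau\cdot B_\tau^*\bar y_{\tau+1}-v_\tau\cdot C_\tau\bar x_{\tau-1}.$$

For $\tau=e$ the states to be used are $\bar y_1$ and $\bar x_N$. By conjugacy [1, (2.4), (2.16), (2.18)], the error in the saddle point condition is

$$\varepsilon_\tau(\bar u,\bar v):=\sup_{v_\tau}\bar J_\tau(\bar u_\tau,v_\tau)-\inf_{u_\tau}\bar J_\tau(u_\tau,\bar v_\tau)=f_\tau(\bar p_\tau)+f_\tau^*(\bar q_\tau)-\bar p_\tau\cdot\bar q_\tau .\tag{4.1}$$

The minimaximum principle of [1, Thm. 4.3] is the condition that all these errors vanish. Equivalently, $\bar q_\tau\in\partial f_\tau(\bar p_\tau)$ for all $\tau$.

**THEOREM 4.1.** *Assume any one of the hypotheses of Theorem* 3.1. *A feasible control $\bar u$ is optimal for $(\mathscr P)$ if and only if for every $\varepsilon>0$ there is a dual control $\bar v$ with*

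$$\sum\nolimits_\tau\varepsilon_\tau(\bar u,\bar v)\le\varepsilon .$$

*Under the second hypothesis of Theorem* 3.1(c), *one can take $\varepsilon=0$.*

Proof. By (1.3) and (4.1), the sum equals $\mathscr F(\bar u)-\mathscr G(\bar v)$. By Theorem 3.1, its infimum over $\bar v$ is $\mathscr F(\bar u)-\inf(\mathscr P)$. In the last case this infimum is attained when finite. ∎

The tolerance cannot be removed in general. If $f_1(s,u_1)$ is replaced by $-s$ in Example 3.3, every feasible control is optimal, but the same estimate shows that $(\mathscr D)$ has no solution. We finish by determining what must be required at the optimal control itself for the exact principle to hold.

**DEFINITION 4.2.** A function $f$ is *tight* at $p\in\operatorname{dom}f$ if $\partial f(p)$ is nonempty, all its linear images are closed, and its support function is the directional derivative $f'(p;\cdot)$.

Tightness holds on $\operatorname{ri}\operatorname{dom}f$, where $\partial f(p)$ is the sum of a compact set and a subspace. For polyhedral $f$ it holds throughout $\operatorname{dom}f$ [2, Thms. 23.4, 23.10].

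**THEOREM 4.3.**

(a) *Let $\bar u$ be feasible and optimal for $(\mathscr P)$, and let every $f_\tau$ be tight at $\bar p_\tau$. Then there is a dual control $\bar v$ such that $(\bar u_\tau,\bar v_\tau)$ is a saddle point of $\bar J_\tau$ for every $\tau$.*

(b) *Let $f$ be as in Theorem* 3.4, *and suppose it is not tight at $p\in\operatorname{dom}f$. Then there is a problem with $N=1$, $f_1=f$ and $f_e$ polyhedral that has an optimal control with $\bar p_1=p$ and $\bar p_e\in\operatorname{ri}\operatorname{dom}f_e$, for which no such $\bar v$ exists.*

Proof. Write $P_L$ for the orthogonal projection onto a subspace $L$.

(a) Let $D=\prod_\tau\partial f_\tau(\bar p_\tau)$. Theorem 2.2(c), applied at $q=0$ to the indicators of the factors, shows that all linear images of $D$ are closed. Use Proposition 1.2 with $\hat u=\bar u$ and any $\hat v$. Optimality gives

$$\hat q\cdot w\le\sum\nolimits_\tau f_\tau'(\bar p_\tau;w_\tau)=\sup_{q\in D}q\cdot w\qquad\text{for all }w\in L.$$

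By separation, $P_L\hat q\in\operatorname{cl}(P_LD)=P_LD$. Thus $D$ meets $\hat q+L^\perp$. The dual control belonging to a common point makes every error (4.1) zero.

(b) For a subspace $L$, let

$$D_L=\{q\in L\mid q\cdot w\le f'(p;w)\text{ for all }w\in L\}.$$

This closed set contains $P_L\partial f(p)$. Suppose the two sets were equal for every $L$. The choice $L=\{0\}$ would give $\partial f(p)\neq\emptyset$. All projections of $\partial f(p)$, and hence all its linear images, would be closed. Finally, a proper sublinear function on a line is lower semicontinuous. On each line $L$, therefore, $f'(p;\cdot)$ would be the support function of $D_L$, and so of $\partial f(p)$. Thus $f$ would be tight at $p$.

Hence there are $L$ and $q\in D_L\setminus P_L\partial f(p)$. Form problem (3.2) with $\ker M=L$, $a=0$ and $h=0$. The control $z=p$, $t=0$ is optimal, because $q\in D_L$. A dual control with zero errors would be feasible, and by (3.3) it would satisfy $q+M^*v_e\in\partial f(p)$. Applying $P_L$ gives a contradiction. ∎

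## References

[1] ROCKAFELLAR R. T. Multistage convex programming and discrete-time optimal control. *Control and Cybernetics* **17** (1988), No. 2–3.

[2] ROCKAFELLAR R. T. Convex Analysis. Princeton Univ. Press, 1970.

[3] ROCKAFELLAR R. T. Network Flows and Monotropic Optimization. Wiley, 1984.

[4] BERTSEKAS D. P. Extended monotropic programming and duality. *J. Optim. Theory Appl.* **139** (2008), 209–225.

[5] TSENG P. Some convex programs without a duality gap. *Math. Programming* **116** (2009), 553–578.

[6] AUSLENDER A. Existence of optimal solutions and duality results under weak conditions. *Math. Programming* **88** (2000), 45–59.

[7] ERNST E., VOLLE M. Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem. *J. Optim. Theory Appl.* **158** (2013), 668–686.

[8] BORWEIN J. M., BURACHIK R. S., YAO L. Conditions for zero duality gap in convex programming. arXiv:1211.4953.

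[9] BORWEIN J. M., WOLKOWICZ H. Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83** (1981), 495–530.

[10] KLEE V. Asymptotes and projections of convex sets. *Math. Scand.* **8** (1960), 356–362.

[11] MARTÍNEZ-LEGAZ J. E., NOLL D., SOSA W. Non-polyhedral extensions of the Frank and Wolfe theorem. In: Splitting Algorithms, Modern Operator Theory, and Applications. Springer, 2019.
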